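# Sparsity and Noise Thresholds of β-Graph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sparse and how noisy a graph can be before *β-graph embedding* stops recovering the similarities of its nodes. Consider $n$ nodes, degrees of order $d$, and unconstrained feature vectors of fixed dimension. For $\beta>0$, the method needs degree $n^{\beta/(1+\beta)}$ and tolerates only a fraction $(d/n)^\beta$ of noisy links. For the likelihood, $\beta=0$, the two thresholds are $\log\log n$ and $1/\log n$. For $-1<\beta<0$, the same score attains the minimax rate $1/d+\varepsilon$ under a fraction $\varepsilon$ of arbitrary noise, down to constant degree.

## 1 INTRODUCTION

Graph embedding (GE) represents nodes by *feature vectors*, so that a network can be analyzed with ordinary multivariate methods. Widely used methods such as LINE (Tang et al., 2015) maximize a likelihood in which the expected link weight depends on the inner product of two feature vectors.

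Observed links often contain noise. To reduce its influence, Okuno and Shimodaira (2019) proposed *β-graph embedding* (β-GE). It replaces the negative log-likelihood by the *empirical moment β-score* (EMBS), an analogue of the density-power score (Basu et al., 1998) with a parameter $\beta>0$. They showed that noise changes the score by almost a constant among those parameters whose fitted weights overlap little with the noise. Okuno and Shimodaira (2020) proved consistency for general Bregman scores in a fixed parametric model.

However, networks are typically sparse, and an expressive embedding has parameters for every node. Such an embedding can memorize links, and whether memorization pays depends on $\beta$. We therefore ask: **for which $\beta$ does the minimizer of EMBS recover a sparse graph, and how much noise does it survive?**

Table 1 gives the answer. A positive $\beta$ is less robust than the likelihood, and the optimal choice is negative.

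**Table 1:** Thresholds for consistency of β-GE. Section 3 gives the precise statements.

| | Degree required | Noise fraction tolerated |
|---|---|---|
| $\beta>0$ | $d\gg n^{\beta/(1+\beta)}$ | $\varepsilon\ll(d/n)^\beta$ |
| $\beta=0$ | $d\gg\log\log n$ | $\varepsilon\ll1/\log n$ |
| $-1<\beta<0$ | $d\gg1$ | $\varepsilon\ll1$ |

Existing analyses of likelihood-based embeddings bound the fitted parameters (Ma et al., 2020; Davison and Austern, 2023). Tian et al. (2026) remove the bound from the algorithm, but their target is the constrained estimator of a dense graph. At constant degree, specially designed algorithms tolerate adversarial links in block models (Ding et al., 2021; Liu and Moitra, 2022). The closest guarantee without parameter bounds is for the ρ-estimator of Baraud and Chen (2020), a min–max procedure. Their Theorem 1 gives an estimation term of order $(\log n)/d$ in our setting. We obtain $1/d$ by minimizing a single score.

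Some ingredients are known. Negative $\beta$ corresponds to a Tweedie deviance, which is used in matrix factorization (Févotte and Idier, 2011; Yılmaz and Cemgil, 2012). Concentrated contamination can attract a density-power fit (Basu et al., 1998). Low-dimensional embeddings can represent sparse graphs exactly (Chanpuriya et al., 2020). To our knowledge, the thresholds in Table 1 are new.

This paper makes three contributions.

1. For $\beta>0$, we locate both thresholds and show that a vanishing fraction of added links ruins almost every fitted weight (Section 3.2).
2. We locate both thresholds for unconstrained likelihood-based GE (Section 3.3).
3. We prove that negative $\beta$ is minimax rate-optimal in every fixed dimension, without a penalty, a norm constraint or an eigenvalue condition (Section 3.4).

## 2 β-GRAPH EMBEDDING OF SPARSE GRAPHS

Let $\mathcal I_n$ be the set of pairs $e=\{i,j\}$ of distinct nodes. The model $\mathcal M_K$ consists of the expected weights
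$$
\mu_{ij}=\exp(S_{ij}),\qquad S_{ij}=\langle y_i,y_j\rangle-\gamma,\qquad y_i\in\mathbb R^K,\ \gamma\in\mathbb R .
$$
The same formula defines the diagonal of $S$. This is the model of Okuno and Shimodaira (2019) when the feature map can interpolate the nodes, as a linear map of one-hot data vectors does.

The correct expected weights $\mu^*\in\mathcal M_K$ satisfy
$$
p/\Lambda\le\mu^*_e\le p\le1\qquad(e\in\mathcal I_n)\tag{1}
$$
for a constant $\Lambda>1$. Put $d=np$ and $m=nd$. These are the orders of the expected degree and of the expected number of links.

The clean weights $v_e\sim\mathrm{Bernoulli}(\mu_e^*)$ are independent. We observe *noisy link weights* $w_e\ge0$, which may depend on $v$ and $\mu^*$ in any way, subject to
$$
E\Delta\le\varepsilon m,\qquad\Delta:=\sum_e|w_e-v_e|,\qquad\varepsilon\in[0,1].\tag{2}
$$

For $\beta>-1$, EMBS is
$$
L_\beta(\mu)=\sum_e\Big\{-w_e\frac{\mu_e^\beta-1}{\beta}+\frac{\mu_e^{1+\beta}}{1+\beta}\Big\},
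$$
where the first fraction means $\log\mu_e$ at $\beta=0$. The infimum need not be attained. We therefore call any measurable $\hat\mu\in\mathcal M_K$ with $L_\beta(\hat\mu)\le\inf_{\mathcal M_K}L_\beta+p^\beta$ a *β-estimator*.

Write $D=S-S^*$, a symmetric matrix of rank at most $2K+1$. We measure accuracy by the truncated mean squared error of the similarities,
$$
R(\mu)=\frac{\|D\|_\circ^2}{|\mathcal I_n|},\qquad\|D\|_\circ^2:=\sum_e\min(1,D_e^2).
$$
Thus $R\to0$ means that almost all similarities are recovered, and $R=1$ is the worst possible value.

For $\beta\ge0$ we work in the following regime.

**(S)** The weights $w_e$ are binary. The constants $K\ge2$, $\Lambda$ and $a\in(0,1)$ are fixed. As $n\to\infty$, we have $d\to\infty$ and $d\le n^{1-a}$.

We write "w.h.p." for "with probability tending to one". The positive constants $c,C$ depend only on fixed parameters and may change from line to line.

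## 3 THRESHOLDS OF β-GRAPH EMBEDDING

Section 3.1 isolates the part of EMBS that causes overfitting. Sections 3.2–3.4 treat the three signs of $\beta$. Sections 3.5 and 3.6 discuss the choice of $\beta$ and other models.

### 3.1 Decomposition of the Score

With $\omega_e=(\mu_e^*/p)^\beta$, direct integration gives
$$
p^{-\beta}\{L_\beta(\mu)-L_\beta(\mu^*)\}=\sum_e\omega_e\int_0^{D_e}\mathrm e^{\beta s}(\mu_e^*\mathrm e^s-w_e)\,ds.\tag{3}
$$
If the integrals are stopped at a fixed level $T$, every $\beta$ behaves well.

**Lemma 3.1.** Let $\beta>-1$ and $1\le T<\infty$. If $\beta<0$, we also allow $T=\infty$. There is a random variable $Z\ge0$ with $EZ\le CnK\log(2K)$ such that, for all $\mu\in\mathcal M_K$,
$$
\sum_e\omega_e\int_0^{\min(D_e,T)}\mathrm e^{\beta s}(\mu_e^*\mathrm e^s-w_e)\,ds\ \ge\ c\,mR(\mu)-Z-C\Delta .
$$
The constants depend only on $\beta,\Lambda,T$.

**Proof:** Let $h_b(x)=\int_0^x\mathrm e^{bs}ds$. Choose $T_0\ge1$ with $-h_\beta(-T_0)>1/(1+\beta)$. This is possible because $-h_\beta(-\infty)$ equals $1/\beta$ for $\beta>0$ and is infinite otherwise.

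Let $f(x)$ be $h_\beta$ evaluated at $x$ clipped to $[-T_0,T]$. Then $f$ is nondecreasing and $|f(x)|\le C\min(1,|x|)$. Since $w_e\ge0$, the integral for $e$ is at least
$$
\mu_e^*g(D_e)-(w_e-\mu_e^*)f(D_e),\qquad g(x):=h_{1+\beta}(\min(x,T))-f(x).
$$
For $x\ge-T_0$ we have $g(x)=\int_0^{\min(x,T)}\mathrm e^{\beta s}(\mathrm e^s-1)ds$. For $x<-T_0$ we have $g(x)\ge-1/(1+\beta)-h_\beta(-T_0)>0$. Hence $g(x)\ge c\min(1,x^2)$, and the sum is at least
$$
cp\|D\|_\circ^2-C\Delta-\sum_e\omega_e(v_e-\mu_e^*)f(D_e).
$$
After rescaling $f$ and $\omega$, Theorem A.2 of the Supplement bounds the last sum by $(c/2)p\|D\|_\circ^2+Z$. ∎

Any failure must therefore come from the range $s>T$. Raising the fitted weight of a link from $p$ to $1$ earns a reward of order $(p^{-\beta}-1)/\beta$ in (3), whereas the entire signal is worth order $m$. The reward is polynomial in $1/p$, logarithmic or bounded, according to the sign of $\beta$.

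### 3.2 Positive β

**Theorem 3.2.** Let $\beta>0$ and assume (S). For every sequence of correct weights satisfying (1), the following hold.

(i) Every β-estimator satisfies $R(\hat\mu)=O_p\big(p^{-\beta}(1/d+\varepsilon)\big)$. In particular, it is consistent if $d/n^{\beta/(1+\beta)}\to\infty$ and $\varepsilon/p^\beta\to0$.

(ii) If $d/n^{\beta/(1+\beta)}\to0$ and there is no noise, then w.h.p. every β-estimator has $R(\hat\mu)\ge c$.

(iii) If $\varepsilon/p^\beta\to\infty$ and $\varepsilon d\to\infty$, then one can add at most $\varepsilon m$ links so that every β-estimator has $\hat\mu_e<\exp(-\log^2n)$ on all but $o_p(n^2)$ pairs. In particular, $R(\hat\mu)\to1$ in probability.

The proof is in Supplement A.3. If $\varepsilon/p^\beta\to\infty$ but $\varepsilon d$ stays bounded, then $dp^\beta\to0$ and (ii) applies. Thus both thresholds in (i) have the correct order.

For example, $\beta=1$ needs degree $\sqrt n$ even on a clean graph. Below that degree, memorizing one matching scores better than every accurate embedding.

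This does not contradict Theorem 3.1 of Okuno and Shimodaira (2019), which concerns parameters that overlap little with the noise. Here the global minimizer fits the noise.

### 3.3 Likelihood-Based Embedding

By the *block model* we mean $K+1$ communities whose sizes differ by at most one, with $\mu^*_e=p$ within communities and $\mu_e^*=p/\Lambda$ between them. It lies in $\mathcal M_K$: place the communities at the vertices of a centered regular simplex.

**Theorem 3.3.** Let $\beta=0$ and assume (S).

(i) If $d/\log\log n\to\infty$ and $\varepsilon\log n\to0$, then $R(\hat\mu)\to0$ in probability, for every sequence of correct weights satisfying (1).

(ii) In the block model with $d\le\frac16\log\log n$ and no noise, w.h.p. every β-estimator has $R(\hat\mu)\ge c$.

(iii) In the block model with $\varepsilon\log n\to\infty$, one can add at most $\varepsilon m$ links so that w.h.p. every β-estimator has $R(\hat\mu)\ge c$.

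The proof is in Supplement A.4. The scale $\log\log n$ comes from the geometry of inner products. An accurate embedding can distinguish only polylogarithmically many types among the bulk of the nodes, however large its parameters are.

### 3.4 Negative β

**Theorem 3.4.** Let $-1<\beta<0$. For all $n\ge2$, $K\ge1$ and $p\in(0,1]$, under (1) and (2), every β-estimator satisfies
$$
E\,R(\hat\mu)\le C\Big(\frac{K\log(2K)}d+\varepsilon\Big),
$$
where $C$ depends only on $\beta$ and $\Lambda$.

**Proof:** The left side of (3) is at most $1$ at $\hat\mu$. Lemma 3.1 with $T=\infty$ gives $cmR(\hat\mu)\le1+Z+C\Delta$. Take expectations. ∎

Here the noise may add links, delete links, or put its whole budget on one weight. The next theorem, proved in Supplement A.5, shows that at most the factor $\log(2K)$ can be improved.

**Theorem 3.5.** If $p\le1/2$ and $K^2\le d$, then every estimator has $E\,R\ge c(K/d+\varepsilon)$ for some correct weights and noise satisfying (1) and (2). The constant depends only on $\Lambda$.

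### 3.5 Choice of β

These results favor a negative $\beta$ for expressive embeddings of sparse graphs. For instance, $\beta=-1/2$ amounts to minimizing
$$
\sum_e\big(w_e/\sqrt{\mu_e}+\sqrt{\mu_e}\big).
$$
Each term is convex in $S_e$. The score still splits into a sum over links and a sum over pairs, so it admits the same minibatch sampling as the original β-GE.

If the fit is constrained by $\mu_e\le Cp$ with a constant $C\ge1$, Lemma 3.1 gives the rate of Theorem 3.4 for every $\beta>-1$. A negative $\beta$ has the effect of this constraint without requiring a cap to be chosen.

### 3.6 Extension to Other Models

All upper bounds use only $L_\beta(\hat\mu)\le L_\beta(\mu^*)+p^\beta$. They therefore hold for every submodel containing $\mu^*$, including neural feature maps. The failure results hold for every submodel that also contains the embeddings of Lemma A.4 with $\gamma\le n^3$. Compactness of the parameter set for each $n$ does not prevent them.

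Theorem 3.4 uses only the symmetry and rank of $D$. It thus covers node-wise shifts, indefinite inner products and multi-view models, with $K$ replaced by a bound on the rank of $S$.

It also covers Poisson clean weights. The proof of Theorem A.2 applies to binomial weights by treating their summands separately, and the error of a binomial coupling can be made arbitrarily small and absorbed into $\varepsilon$.

## 4 CONCLUSION

We have found the sparsity and noise thresholds of β-GE for every $\beta>-1$. Positive values reward memorization, while negative values attain the minimax rate in fixed dimension. The results concern the score and its near-minimizers, and we have not analyzed an optimization algorithm or run experiments. The behavior within constant factors of the thresholds, and the best dependence on $K$ and $\Lambda$, remain open.

---

# Supplementary Material

## A Lemmas and Proofs

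Put $\ell=\log n$. For weights $x$ and a set $\mathcal E$ of pairs, write $x(\mathcal E)=\sum_{e\in\mathcal E}x_e$. Under (S), for large $n$, we have $-2\ell\le S_e^*\le-a\ell$. Chernoff's bound shows that w.h.p. $v(\mathcal I_n)\le m$ and all clean degrees are at most $C(d+\ell)$. We use these facts without comment.

We use symmetrization, contraction, Dudley's integral and the Efron–Stein inequality (Boucheron et al., 2013), together with two further results.

**(F1)** Any $M$ polynomials of degree at most two in $q$ real variables have at most $(C\max(M,q)/q)^q$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Pollack and Roy, 1993).

**(F2)** For $0<t<1$ and any finite measure $P$, a class with VC-subgraph dimension $V\ge1$ and envelope $F$ is covered by $(C/t)^{CV}$ balls of $L_2(P)$-radius $t\|F\|_{L_2(P)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

### A.1 A Uniform Bound over Unbounded Low-Rank Matrices

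A direct use of (F2) loses a factor $\log d$. Small local envelopes are known to remove such factors (Giné and Koltchinskii, 2006). We construct them by repeatedly removing barycentric spanners (Awerbuch and Kleinberg, 2004), in the manner of the coreset peeling of Varadarajan and Xiao (2012). Constants in this subsection are absolute.

**Lemma A.1.** There is a family $\mathcal F$ of at most $\mathrm e^{Cn}$ symmetric matrices with entries in $(0,1]$ with the following property. Every symmetric $n\times n$ matrix $D$ of rank at most $r$ has an $F\in\mathcal F$ such that
$$
\min(1,|D_{ij}|)\le F_{ij},\qquad\sum_{i,j}F_{ij}^2\le16r^6\sum_{i,j}\min(1,D_{ij}^2)+1 .
$$

**Proof of Lemma A.1.** From any nonempty set of rows, choose a basis of their span with maximal volume, or a single row if all vanish. By Cramer's rule, every row of the set is a combination of the chosen rows with coefficients in $[-1,1]$. Remove the chosen indices and repeat. This partitions the indices into sets $B_1,B_2,\dots$ of size at most $r$. Number the nodes in this order.

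Let $M_{ij}=\max_{k\ge i,\,l\ge j}\min(1,|D_{kl}|)$. For $i\in B_s$ and $j\in B_t$, expanding first the row and then the column gives
$$
M_{ij}\le r^2\max_{(k,l)\in B_s\times B_t}\min(1,|D_{kl}|).
$$
Hence $\sum M_{ij}^2\le r^6\sum\min(1,D_{ij}^2)$.

Give node $i$ the label $i'=2^{\lfloor\log_2i\rfloor}$. Obtain $F_{ij}$ by rounding $M_{i'j'}$ up to the set $\{2^{-t}:t=0,\dots,\lceil\log_2n\rceil\}$. Since $i'\ge\lceil i/2\rceil$ and $M$ is nonincreasing in each index, $\sum F_{ij}^2\le16\sum M_{ij}^2+1$.

It remains to count the possible $F$ in the original numbering. The sets of nodes with label at most $2^t$ are nested and have fewer than $2^{t+1}$ elements. Choosing them from largest to smallest gives at most $8^n$ labelings. There are at most $(2+\log_2n)^{(1+\log_2n)^2}\le\mathrm e^{Cn}$ tables of values. ∎

**Theorem A.2.** Let $f$ be nondecreasing with $|f(x)|\le\min(1,|x|)$. Fix $\omega_e\in(0,1]$ and $\kappa\in(0,1]$. With the supremum taken over symmetric $D$ of rank at most $r$,
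$$
E\sup_D\Big\{\sum_e\omega_e(v_e-\mu_e^*)f(D_e)-\kappa p\|D\|_\circ^2\Big\}\le\frac{Cnr\log(2r)}\kappa .
$$

**Proof of Theorem A.2.** Put $V=nr\log(2r)$ and $g_e=\omega_ef(D_e)$. The entries of $D$ are quadratic polynomials in $2nr$ variables. By (F1) and the monotonicity of $f$, the vectors $g$ form a class of VC-subgraph dimension at most $Cnr$.

For $x\ge n$, restrict all suprema to $p\|D\|_\circ^2\le x$. With independent random signs $\sigma_e$, define
$$
H_x=\sup\sum_e(v_e-\mu_e^*)g_e,\qquad\rho^2=\sup\sum_ev_eg_e^2,\qquad\mathcal R=E\sup\Big|\sum_e\sigma_ev_eg_e\Big|.
$$
Symmetrization and contraction give $EH_x\le2\mathcal R$ and $E\rho^2\le x+8\mathcal R$.

The diagonal contributes at most $n$ to $\sum_{i,j}\min(1,D_{ij}^2)$. So each of these $g$ has an envelope $F\in\mathcal F$ with $p\sum_eF_e^2\le49r^6x$. Let $\Phi^2$ be the maximum of $\sum_ev_eF_e^2$ over all such $F$. Then $\rho\le\Phi$ and
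$$
E\Phi^2\le\log\sum_FE\exp\Big(\sum_ev_eF_e^2\Big)\le Cn+49(\mathrm e-1)r^6x\le Cr^6x .
$$

Condition on $v$ and apply (F2) to each envelope. In the norm $(\sum v_eg_e^2)^{1/2}$, the covering number at radius $t\le\Phi$ is at most $\mathrm e^{Cn}(C\Phi/t)^{Cnr}$. Dudley's integral gives
$$
\mathcal R\le C\,E\sqrt{nr\rho^2\log(\mathrm e\Phi/\rho)}\le C\,E\sqrt{nr\{\rho^2\log(\mathrm er^3)+\Phi^2/r^6\}}\le C\sqrt{V(x+\mathcal R)} .
$$
The middle step uses $\log u\le u^2$ with $u=\Phi/(r^3\rho)$. Therefore $\mathcal R\le C(\sqrt{Vx}+V)$.

The Efron–Stein inequality gives $\operatorname{Var}H_x\le E\sup\sum_e(v_e+\mu_e^*)g_e^2\le Cx$ for $x\ge V$. Let $x_k=2^kC_0V/\kappa^2$, with $C_0$ so large that $EH_{x_k}\le\kappa x_k/4$. Then
$$
E(H_{x_k}-\kappa x_k/2)_+\le\operatorname{Var}(H_{x_k})/(\kappa x_k)\le C/\kappa .
$$
The supremum in the theorem is at most $H_{x_0}+\sum_{k=1}^n(H_{x_k}-\kappa x_k/2)_+$. Its expectation is at most $CV/\kappa$. ∎

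### A.2 Geometry of Fitted Embeddings

Call a nonempty set $A$ of nodes *$s$-tame* if $|S_{ij}|\le s$ for all $i,j\in A$, including $i=j$. Cover $\mathbb R^K$ by $C_K$ cones, within each of which $\langle z,z'\rangle\ge\frac34\|z\|\|z'\|$.

**Lemma A.3.** Let $\mu\in\mathcal M_K$ satisfy $S_e\le s$ for all $e\in\mathcal I_n$, where $s>0$.

(a) Let $A$ be $s$-tame, and put $A^+=\{i:S_{ij}\ge-s\text{ for some }j\in A\}$. There is a $145s$-tame set $A'$ with $A\subset A'\subset A^+$ and $|A^+\setminus A'|\le C_K$.

(b) If the graph $\{e:S_e\ge-s\}$ has a subgraph of minimum degree $k>C_K$, there is a $Cs$-tame set of at least $k-C_K$ nodes. In particular, fix $\delta\in(0,1/100]$ and let $n$ be large. If at most $\delta n^2$ pairs have $S_e<-s$, some $Cs$-tame set omits at most $4\sqrt\delta\,n$ nodes.

(c) For fixed $\nu$, an $\ell^\nu$-tame set can be partitioned into $\ell^{O(1)}$ *cells* so that $S$ varies by at most $1/\ell$ on each product of two cells.

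**Proof of Lemma A.3.** For a node $o$, put $z_i=y_i-y_o$ and $t_i=S_{io}-S_{oo}/2$. Then
$$
S_{ij}=\langle z_i,z_j\rangle+t_i+t_j,\qquad\|z_i\|^2=S_{ii}+S_{oo}-2S_{io}.\tag{4}
$$

(a) Take $o\in A$. Every $j\in A$ has $\|z_j\|\le2\sqrt s$ and $|t_j|\le3s/2$. Every $i\in A^+$ has $|S_{ij}|\le s$ for some $j\in A$, so $|t_i|\le5s/2+2\sqrt s\|z_i\|$.

Suppose that two distinct nodes $i,k\in A^+$ have $z_i,z_k$ in one cone, with norms $x\sqrt s$ and $x'\sqrt s$, where $x,x'\ge10$. Then
$$
S_{ik}/s\ge xx'/2-2x-2x'-5\ge5,
$$
a contradiction. Thus $A'=\{i\in A^+:\|z_i\|<10\sqrt s\}$ omits at most $C_K$ nodes of $A^+$. By (4), it is $145s$-tame.

(b) Choose $o$ to minimize $S_{oo}$ in the subgraph. Two of its neighbors $i,j$ there have $z_i,z_j$ in one cone, so
$$
s\ge S_{ij}\ge\tfrac34\|z_i\|\|z_j\|-2s-S_{oo}.
$$
This gives $S_{oo}\ge-3s$. Both squared norms are at least $2(S_{oo}-s)$ by (4), so it also gives $S_{oo}\le9s$. Apply (a) to $\{o\}$ at level $9s$.

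For the last statement, discard the at most $2\sqrt\delta\,n$ nodes that lie in more than $\sqrt\delta\,n$ of the exceptional pairs. The remaining graph has minimum degree at least $n-1-3\sqrt\delta\,n$.

(c) Take $o$ in the set, and partition the points $(z_i,t_i)$ by a grid of mesh $\ell^{-\nu-2}$. ∎

A *block* $b$ is the set of pairs between two cells or inside one cell. A nonempty block with cell sizes $x\le x'$ has $|b|\ge xx'/4$. On each block, $u\le\mu_e\le2u$ for some $u>0$.

The next lemma describes the embeddings that memorize links.

**Lemma A.4.** Assume (S), and partition the nodes into $P_0,\dots,P_J$, where $J\ge3$ and $P_0$ may be empty. For each $\gamma\ge(J+1)^2\ell$, some $\mu\in\mathcal M_K$ equals $p$ inside $P_0$, equals $1$ inside every other part, and satisfies
$$
-2\gamma\le S_e\le-8\gamma/(J+1)^2
$$
between parts.

**Proof of Lemma A.4.** Take equally spaced unit vectors $u_0,\dots,u_J$ in a plane. Place $P_0$ at $\sqrt{\gamma+\log p}\,u_0$, and place $P_j$ at $\sqrt\gamma\,u_j$ for $j\ge1$. Use $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. ∎

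### A.3 Proof of Theorem 3.2

For $\tau\in(0,1]$, put $G_\tau(x,u)=xu^\beta/\beta-\tau u^{1+\beta}/(1+\beta)$. Minimizing EMBS is the same as maximizing $\Gamma(\mu)=\sum_eG_1(w_e,\mu_e)$.

Let $c_\beta=1/\{\beta(1+\beta)\}$. For binary weights $x$ and a block $b$, maximizing over the fitted value gives
$$
G_\tau(x_e,\mu_e)\le\tau^{-\beta}c_\beta x_e,\qquad\sum_{e\in b}G_\tau(x_e,\mu_e)\le C_\tau\,x(b)\Big(\frac{x(b)}{|b|}\Big)^\beta.\tag{5}
$$
By the first bound, $\Gamma(\mu)\ge0$ forces every term of $\Gamma$ to be at least $-Cn^2$. It therefore forces $S_e\le3\ell$ for all $e$.

**Lemma A.5.** For each $\tau\in(0,1]$ there are $T\ge1$ and $C$ such that, w.h.p., for all node sets $U$ and all $\mu\in\mathcal M_K$,
$$
\sum_{e\subset U}(\mu^*_e)^\beta\int_T^{\max(D_e,T)}\mathrm e^{\beta s}(w_e-\tau\mu_e^*\mathrm e^s)\,ds\le C(|U|+\Delta),\tag{6}
$$
$$
\sum_{e\subset U}G_\tau(v_e,\mu_e)\le C(mp^\beta+|U|).\tag{7}
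$$

**Proof of Lemma A.5.** For each $U$, (F1) shows that there are at most $n^{C|U|}$ sets $\mathcal E_s=\{e\subset U:D_e>s\}$ as $\mu$ and $s$ vary. Apply Chernoff's bound to each such set $\mathcal E$, and take a union bound over $\mathcal E$ and $U$. W.h.p., all of them satisfy
$$
v(\mathcal E)\le\inf_{\lambda>0}\lambda^{-1}\big(\mathrm e^\lambda p|\mathcal E|+C|U|\ell\big).
$$
Take $\lambda=s/2$. For $s\ge T$ with $T$ large, we obtain
$$
\sum_{e\in\mathcal E_s}(\mu_e^*)^\beta(w_e-\tau\mu_e^*\mathrm e^s)\le p^\beta\big\{v(\mathcal E_s)+\Delta-\tau\Lambda^{-1-\beta}p\,\mathrm e^s|\mathcal E_s|\big\}\le p^\beta\big(C|U|\ell/s+\Delta\big).
$$
The left side is nonpositive for $s\ge\bar s:=\log(\Lambda/(\tau p))$, since $w_e\le1$. Multiply by $\mathrm e^{\beta s}$ and integrate over $[T,\bar s]$. This proves (6), because $\int_1^{\bar s}s^{-1}\mathrm e^{\beta s}ds\le C\mathrm e^{\beta\bar s}/\bar s$ and $\bar s\ge a\ell$.

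For (7), write $G_\tau(v_e,\mu_e)=(\mu_e^*)^\beta\int_{-\infty}^{D_e}\mathrm e^{\beta s}(v_e-\tau\mu_e^*\mathrm e^s)ds$. The range $s\le T$ contributes at most $Cp^\beta v_e$. The remainder is bounded by (6) with $w=v$. ∎

**Proof of (i).** Split (3) at $T$. Lemma 3.1 and (6) with $\tau=1$ give, w.h.p.,
$$
cmR(\hat\mu)\le1+Z+Cp^{-\beta}(n+\Delta).
$$
Markov's inequality completes the proof.

**Proof of (ii).** Here $mp^\beta=o(n)$. The probability of an independent set of at least $n/2$ nodes is at most $2^n\mathrm e^{-cm}\to0$. So w.h.p. a maximal matching has at least $n/4$ links. Apply Lemma A.4 with $\gamma=n^3$ and $P_0$ empty, taking the matched pairs and the remaining single nodes as parts. This shows that
$$
\Gamma(\hat\mu)\ge c_\beta n/4-2.\tag{8}
$$

Suppose that $R(\hat\mu)\le\delta$. Lemma A.3 gives a $C\ell^2$-tame set $A$ with $|A^c|\le4\sqrt\delta\,n$, and corresponding sets $A'\subset A^+$. Split $\Gamma(\hat\mu)$ into four parts.

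1. Pairs inside $A^c$ contribute at most $C\sqrt\delta\,n+o(n)$, by (7).
2. Pairs between $A$ and $(A^+)^c$ have $\hat\mu_e\le\mathrm e^{-\ell^2}$. They contribute at most $o(1)$.
3. Pairs between $A$ and $A^+\setminus A'$ contribute at most $C(d+\ell)=o(n)$, by (5).
4. The remaining pairs form a union of blocks of $A'$, once its cells are split according to membership in $A$.

Consider a block in part 4 with cell sizes $x\le x'$. If $x\le n^{a/2}$, it contributes at most $Cx(d+\ell)\le Cn^{1-a/2}$.

For larger $x$, use that w.h.p. $v(b)\le\mathrm ep|b|+Cx'\ell$ for all possible blocks, by Chernoff's bound and a union bound over the two node sets. By (5), the contribution is then at most
$$
Cp^{1+\beta}|b|+Cx'\ell^{1+\beta}x^{-\beta}\le Cp^{1+\beta}|b|+Cn^{1-a\beta/2}\ell^{1+\beta}.
$$
There are $\ell^{O(1)}$ blocks, so part 4 is at most $Cmp^\beta+o(n)=o(n)$.

Altogether $\Gamma(\hat\mu)\le C\sqrt\delta\,n+o(n)$, with $C$ independent of $\delta$. This contradicts (8) for a small constant $\delta$.

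**Proof of (iii).** Let $k=\lfloor\varepsilon d\rfloor\to\infty$, and fix $\lfloor n/k\rfloor$ disjoint groups of $k$ nodes. Let $Q$ be the set of pairs inside groups, and put $w=\max(v,1_Q)$. Then $|Q|\sim\varepsilon m/2$ and $mp^\beta+n=o(|Q|)$. Lemma A.4, applied as above, gives $\Gamma(\hat\mu)\ge c_\beta|Q|-2$.

Fix $\delta>0$, and suppose that at least $\delta n^2$ pairs have $S_e\ge-\ell^2$. Their graph has a subgraph of minimum degree at least $\delta n$. So Lemma A.3(b) gives a $C\ell^2$-tame set $A$ with at least $\delta n/2$ nodes in the groups. By convexity, at least $\delta^2|Q|/5$ pairs of $Q$ lie inside $A$.

For $\tau\in(0,1)$,
$$
\Gamma(\hat\mu)\le\sum_eG_\tau(v_e,\hat\mu_e)+\sum_eG_{1-\tau}(1_Q(e),\hat\mu_e).
$$
The first sum is at most $o(|Q|)$ by (7).

In the second sum, consider the pairs inside $A$. Cells with at most $\sqrt{nk}$ nodes contain $o(n)$ nodes in total, so they meet $o(|Q|)$ pairs of $Q$. A block between larger cells, of sizes $x\le x'$, has $|Q\cap b|\le kx$ and hence $|Q\cap b|/|b|\le4\sqrt{k/n}$. By (5), the pairs inside $A$ contribute at most $o(|Q|)$.

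Applying the first bound of (5) to the other pairs, we get
$$
\Gamma(\hat\mu)\le\big\{(1-\tau)^{-\beta}(1-\delta^2/5)+o(1)\big\}c_\beta|Q|.
$$
For small $\tau$ this contradicts the lower bound. As $\delta$ was arbitrary, (iii) follows. ∎

### A.4 Proof of Theorem 3.3

Put $\Psi_w(\mu)=L_0(\mu^*)-L_0(\mu)=\sum_e(w_eD_e-\mu_e+\mu_e^*)$, so that $\Psi_w(\hat\mu)\ge-1$. For binary $w$,
$$
w_e(D_e)_+\le2\ell w_e+\mu_e/2.\tag{9}
$$
In all three parts, $w(\mathcal I_n)\le2m$ w.h.p. Hence (9) gives, at $\hat\mu$,
$$
\sum_e\hat\mu_e/2+\sum_ew_e(-D_e)_+\le Cm\ell .\tag{10}
$$
In particular, $S_e\le3\ell$ for all $e$.

The next lemma applies the usual square-root likelihood argument (see Wong and Shen, 1995) to the cells of a tame set.

**Lemma A.6.** Fix $\nu$. W.h.p., for every $\mu\in\mathcal M_K$ with $\max_eS_e\le3\ell$, every $\ell^\nu$-tame set $A$ and every binary $w$,
$$
\sum_{e\subset A}(w_eD_e-\mu_e+\mu_e^*)\le-cp\sum_{e\subset A}\min(1,D_e^2)+C(n\log\ell+m/\ell+\ell\Delta).
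$$

**Proof of Lemma A.6.** By Lemma A.3(c), there is an array $S'$ on the pairs inside $A$, constant on blocks and with values in $\ell^{-1}\mathbb Z\cap[-4\ell,4\ell]$, such that
$$
S'_e\le\max(S_e,-3\ell)\le S'_e+2/\ell .
$$
With $q=\ell^{O(1)}$ cells, there are at most $(q+1)^n(9\ell^2)^{q^2}\le\mathrm e^{Cn\log\ell}$ choices of $(A,S')$.

Put $\mu'=\exp(S')$ and $D'=S'-S^*$. Then
$$
w_eD_e\le v_eD_e'+2v_e/\ell+7\ell|w_e-v_e|,\qquad\mu_e\ge\mu'_e-n^{-3},
$$
and $\min(1,D_e^2)\le2\min(1,D_e'^2)+8/\ell^2$. For fixed $(A,S')$, independence gives
$$
E\exp\Big\{\tfrac12\sum_{e\subset A}(v_eD_e'-\mu'_e+\mu_e^*)\Big\}\le\exp\Big\{-\tfrac12\sum_{e\subset A}\big(\sqrt{\mu'_e}-\sqrt{\mu_e^*}\big)^2\Big\}.
$$
Each square on the right is at least $cp\min(1,D_e'^2)$. Markov's inequality and a union bound finish the proof. ∎

**Proof of (i).** Choose a deterministic $\eta\ge\ell^{-2}$ with $\eta\ell\to0$ and $\varepsilon/\eta\to0$. Then $\Delta\le\eta m$ w.h.p.

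*Step 1: a first tame set.* Let $\mathcal B=\{e:S_e<-\ell^3\}$ at $\hat\mu$. By (10), $w(\mathcal B)\le Cm/\ell^2$, so $v(\mathcal B)\le C\eta m$.

Apply Theorem A.2 to $S/\ell^3$, with $f(x)=-1_{\{x<-1\}}$, $\omega_e=1$ and $\kappa=d^{-1/2}$. This gives $\mu^*(\mathcal B)\le v(\mathcal B)+O_p(m/\sqrt d)$, so $|\mathcal B|=o_p(n^2)$. By Lemma A.3(b), w.h.p. there is an $\ell^4$-tame set $A_0$ of at least $n/2$ nodes.

*Step 2: enlarging it.* W.h.p., the following holds for all $X\subset U$ with $n/\ell^2\le|U|\le n/2$ and $|X|\ge|U|/3$:

- at least $|U|d/(12\Lambda)$ clean links join $X$ to $U^c$;
- at most $3|U|d$ clean links meet $U$.

Indeed, for $|U|=u$ there are at most $(2\mathrm e\ell^2)^u$ choices of $(X,U)$. Each fails with probability at most $2\mathrm e^{-cud}$, and $d/\log\ell\to\infty$.

Apply Lemma A.3(a) repeatedly to obtain $145^k\ell^4$-tame sets $A_k$, with complements $U_k$. All pairs between $X=U_k\setminus A_k^+$ and $A_k$ belong to $\mathcal B$. Suppose that $|U_k|>C_1\eta n$, where $C_1$ is large. Then $|X|\ge|U_k|/3$ would contradict $v(\mathcal B)\le C\eta m$. Thus
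$$
|U_{k+1}|\le|U_k|/3+C_K\le|U_k|/2 .
$$
After at most $2\log_2\ell$ steps, we reach an $\ell^{20}$-tame set $A$ with $|A^c|\le C_1\eta n$.

*Step 3: the error.* Apply the second property above to a superset of $A^c$ of size $\lceil C_1\eta n\rceil$. It shows that at most $C\eta m$ observed links meet $A^c$. By (9), the pairs meeting $A^c$ contribute at most $C\eta m\ell=o(m)$ to $\Psi_w(\hat\mu)$.

Lemma A.6 and $\Psi_w(\hat\mu)\ge-1$ now give $p\sum_{e\subset A}\min(1,D_e^2)=o(m)$. Only $o(n^2)$ pairs meet $A^c$, so $R(\hat\mu)=o(1)$ w.h.p.

**Preparation for (ii) and (iii).** Suppose that $R(\hat\mu)\le\delta$ in the block model, where $\delta$ is a small constant. We claim that all but $C_K$ nodes form a $23\ell$-tame set $A$.

Put $\theta=\log\Lambda$, and choose independent uniform nodes $i_k,j_k$ from each community $k$. For small $\delta$, with positive probability, all $k,l$ satisfy $i_k\ne j_l$ and $|D_{i_kj_l}|\le\theta/(2K+2)$. For such a choice,
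$$
\big(\langle y_{i_k},y_{j_l}\rangle\big)_{k,l}=\theta I+\{\gamma+\log(p/\Lambda)\}\mathbf 1\mathbf 1^\top+N,\qquad\|N\|_{\rm op}\le\theta/2 .
$$
The left side has size $K+1$ and rank at most $K$. If the coefficient in braces were nonnegative, the right side would have a positive definite symmetric part and would be invertible. Hence $\gamma\le2\ell$.

Since $S_e\le3\ell$, each cone contains at most one $y_i$ with $\|y_i\|^2>10\ell$. Let $A$ consist of the other nodes. Any two of them show that $-\gamma\le13\ell$, which proves the claim.

By Lemma A.6 on $A$ and (9) on the other pairs,
$$
\Psi_v(\hat\mu)\le C(n\log\ell+m),\qquad\Psi_v(\hat\mu/2)\le C(n\log\ell+m).\tag{11}
$$

**Proof of (ii).** Let $Y$ count the connected components that consist of one link. Then $EY\ge cnd\,\mathrm e^{-3d}\ge2n/\sqrt\ell$. Changing one weight changes $Y$ by at most two, so Efron–Stein gives $\operatorname{Var}Y\le2m$. Thus $Y\ge n/\sqrt\ell$ w.h.p.

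Use these components as $P_1,\dots,P_Y$ in Lemma A.4, with $\gamma=n^3$. No link joins different parts, and $D_e\ge0$ inside $P_0$. Hence
$$
\Psi_v(\hat\mu)\ge Y\{\log(1/p)-1\}-m-2\ge cn\sqrt\ell .
$$
This contradicts (11), because $m\le n\log\ell$.

**Proof of (iii).** By (ii), we may assume that $d>\frac16\log\ell$. The bounds in (11) are then $O(m)$.

Fix $J=\lfloor p^{-1/8}\rfloor$ disjoint groups of size $k=\lfloor\sqrt{\varepsilon m/J}\rfloor\to\infty$. Their union $W$ has at most $np^{7/16}$ nodes. Let $Q$ be the set of pairs inside groups, and put $w=\max(v,1_Q)$. Then $|Q|\sim\varepsilon m/2$.

Apply Lemma A.4 with $P_0=W^c$ and $\gamma=(J+1)^2\ell$. W.h.p. at most $2|W|d$ clean links meet $W$. The links between parts therefore cost at most $4\gamma|W|d\le Cp^{3/16}\ell m=o(m)$, and
$$
\Psi_w(\hat\mu)\ge|Q|\log(1/p)-Cm.\tag{12}
$$

On the other hand, if $R(\hat\mu)\le\delta$, then
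$$
\Psi_w(\hat\mu)\le\Psi_v(\hat\mu/2)+v(\mathcal I_n)\log2+\sum_e\{1_Q(e)(D_e)_+-\hat\mu_e/2\},
$$
and the first two terms are at most $Cm$ by (11). In the last sum, the pairs of $Q$ meeting $A^c$ contribute at most $Ck\ell=o(m)$. It remains to bound the pairs inside $A\cap W$, which we divide into blocks.

Suppose that a block has $u\le\hat\mu_e\le2u$ and $|Q\cap b|\le\varphi|b|$, where $\varphi\ge p$. Then $(D_e)_+\le\log(4\Lambda\varphi/p)+u/(2\varphi)$ on the block. So it contributes at most $|Q\cap b|\log(4\Lambda\varphi/p)$.

Cells with at most $k\sqrt J$ nodes meet at most $\ell^{O(1)}k^2\sqrt J=o(|Q|)$ pairs of $Q$. For their blocks take $\varphi=1$. For all other blocks we can take $\varphi=4/\sqrt J$. Consequently,
$$
\Psi_w(\hat\mu)\le|Q|\log(1/p)-\big(\tfrac12-o(1)\big)|Q|\log J+Cm .
$$
Since $|Q|\log J\ge c\,\varepsilon\ell m$ and $\varepsilon\ell\to\infty$, this contradicts (12). ∎

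### A.5 Proof of Theorem 3.5

We use Assouad's method and a two-point argument (Tsybakov, 2009, Chapter 2). Put $\theta=\min(1,\log\Lambda)/2$ and $\gamma=\theta-\log p$. Any feature vectors with squared norms at most $\theta$ then satisfy (1).

*The term $K/d$.* Place $K$ groups of $\lfloor n/(2K)\rfloor$ nodes at $\sqrt\theta$ times the coordinate vectors. Place each other node $i$ at $\sqrt{\theta K/d}\,\sigma_i$, where $\sigma_i\in\{-1,1\}^K$.

Flipping $\sigma_{ik}$ changes the similarities between $i$ and group $k$ by $2\theta\sqrt{K/d}\le1$. It changes at most $n$ other similarities, each by $2\theta K/d$. The Kullback–Leibler divergence between the two graph distributions is thus at most $Cp(n/d+nK^2/d^2)\le C$. So their total variation distance is at most $1-c$.

For any estimate, the two truncated losses on the pairs between $i$ and group $k$ sum to at least $\theta^2n/(4d)$. There are at least $nK/2$ choices of $(i,k)$, and their sets of pairs are disjoint. Averaging over all signs gives $E\|D\|_\circ^2\ge cn^2K/d$ for some choice of signs.

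*The term $\varepsilon$.* If $\varepsilon<2/n$, then $\varepsilon\le1/d$ and there is nothing more to prove. Otherwise, put $k=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4$.

In a first model, all nodes share one vector of squared norm $\theta$. In a second model, $k$ of them are moved to the origin. The two clean graphs can be coupled to differ in at most $kd\le\varepsilon m$ links in expectation. So the first graph is an admissible observation under both models.

The similarities of the two models differ by $\theta$ on at least $kn/2$ pairs. Every estimator therefore has $E\,R\ge c\,\varepsilon$ under one of them. The larger of the two lower bounds proves the theorem. ∎
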